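# A Midpoint Law for Model Averaging over Ordered Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash and Cooper (2004) showed how to average predictions over all discrete Bayesian networks that respect an ordering and have in-degree at most $k$. They reported that averaging generalizes better than selecting one network. We determine the size of this advantage for expected log loss, assuming independent complete records, the K2 parameter prior, and a modular structure prior such as the uniform one.

For every generating distribution, the loss of the model average, averaged over $T\le n$ consecutive sample sizes starting at $n$, is bracketed by two combinations of the training and test losses of the maximum a posteriori network. These losses are evaluated at the ends of the window and have weights $1/2\pm\varepsilon$. For $N$ variables, fixed $k$, boundedly many states and a uniform structure prior, the remainder is $\tilde O(N/(\varepsilon T))$. Up to this remainder, averaging therefore retains at most a fraction $1/2+\varepsilon$ of the excess loss of selection.

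We construct distributions, depending on $n$, on which the factor $1/2$ is approached. The window-averaged excess loss that remains has order $N\sqrt{k\log N/n}$, and for $k\ge2$ it is caused by raising the in-degree bound from $k-1$ to $k$. A three-variable example shows that the midpoint law can fail at individual sample sizes.

**Keywords:** Bayesian networks, Bayesian model averaging, over-fitting, misspecification, lower bounds

## 1. Introduction

A network selected to fit a database usually predicts that database better than it predicts new records. Bayesian model averaging is a standard remedy. When the structures respect an ordering and have bounded in-degree, the sum over structures factors node by node (Buntine, 1991; Friedman and Koller, 2003). Dash and Cooper (2004) turned this factorization into a method of prediction.

In their experiments, averaging generally improved on selection, and it improved further as the in-degree bound grew. They contrasted these findings with the argument of Domingos (2000) that Bayesian averaging over-fits, and does so more as models are added.

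In this paper we ask how much of the over-fitting can be removed by exact averaging. For log loss averaged over nearby sample sizes, and up to an explicit remainder, the answer is one half. The test loss of the model average lies midway between the training loss and the test loss of the maximum a posteriori (MAP) network. The generating distribution need not belong to the class being averaged over.

Several earlier results bear on this question. Madigan and Raftery (1994) observed that averaging is optimal for log loss when new data follow the posterior predictive distribution. Without such an assumption, Bayesian inference can behave badly (Grünwald and van Ommen, 2017). Selection among nearly tied candidates is known to converge slowly (Juditsky et al., 2008), including for tree-structured networks (Bhattacharyya et al., 2021). For squared loss, exponential weighting is suboptimal at low temperature (Lecué and Mendelson, 2013) and optimal in expectation at high constant temperature (Høgsgaard et al., 2026). These rate results concern the worst case and do not compare averaging with selection on each distribution.

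The closest work comes from singular learning theory. The equations of state of Watanabe (2010) imply a midpoint relation at order $1/n$, with a posterior draw in place of a selected model. They are asymptotic statements about a fixed model and distribution with a unique optimal predictor. Nagayasu and Watanabe (2020) allow finitely many exactly tied optimal predictors. They derive an $n^{-1/2}$ term in the Bayesian loss, with a factor $1/2$, under the assumption that this loss has an asymptotic expansion. Our bounds hold for finite samples, uniformly over distributions, and allow a growing number of models with arbitrary near-ties. We also show that an expansion of the assumed kind need not exist.

Our contributions are these: (1) a two-sided midpoint law over windows of sample sizes; (2) the consequence that, in the same sense and up to the remainder, averaging at least halves the excess loss of selection; (3) a construction showing that one half is best possible and that enlarging the class can make the average substantially worse; and (4) an example showing that the window cannot be dropped from the midpoint law.

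Section 2 states the assumptions and reviews known facts. Section 3 proves the midpoint law, Section 4 gives the constructions, and Section 5 discusses their scope.

## 2. Previous Results

In this section we fix notation and collect the standard facts used later. Logarithms are natural.

### 2.1 Assumptions and Notation

Let $X=(X_1,\dots,X_N)$ be discrete variables with at most $R\ge2$ states each. An ordering $\pi$ places the variables in levels. The class $\mathcal L_k^\pi$ consists of the structures in which every node has at most $k$ parents, all from higher levels. We write $\mathcal P_i$ for the parent sets permitted to $X_i$, so $|\mathcal P_i|\le N^k$.

**Assumption 1 (Sampling)** *Records are complete and are drawn independently from an arbitrary distribution $P$. The first $t$ records form the database $D_t$.*

**Assumption 2 (K2 prior)** *Given a structure, the rows of its conditional probability tables are independent and uniform on their simplices.*

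**Assumption 3 (Modular structure prior)** *The parent sets are independent under the prior. Each $A\in\mathcal P_i$ has probability $p_i(A)\ge e^{-\Lambda}$.*

The experiments of Dash and Cooper use the K2 prior and the uniform structure prior, for which we may take $\Lambda=k\log N$.

### 2.2 Averaging and Selection with a Fixed Ordering

Consider one row of a table for a variable with $r$ states. Let its counts be $a_1,\dots,a_r$, with total $a$. Its *standard parameters* are $(a_j+1)/(a+r)$, and its marginal likelihood is

$$
\binom{a+r-1}{r-1}^{-1}\binom{a}{a_1,\dots,a_r}^{-1} \tag{1}
$$

(Cooper and Herskovits, 1992). Let $M_{iA}(D)$ be the product of (1) over the rows for node $i$ with parent set $A$, and put $Z_i(D)=\sum_A p_i(A)M_{iA}(D)$. The model average of Dash and Cooper can be written as

$$
Q_{\rm MA}(x\mid D)=\prod_{i=1}^N\frac{Z_i(D,x)}{Z_i(D)}, \tag{2}
$$

where $(D,x)$ is $D$ with the record $x$ appended.

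The MAP network chooses at each node a parent set maximizing $p_i(A)M_{iA}(D)$, with any rule for ties, and uses the standard parameters. We denote its distribution by $Q_{\rm MAP}(\cdot\mid D)$.

**Definition 1 (Losses)** *For a new record $X\sim P$, let*

$$
\begin{aligned}
L_{\rm MA}(t)&=-E\log Q_{\rm MA}(X\mid D_t),\\
L_{\rm test}(t)&=-E\log Q_{\rm MAP}(X\mid D_t),\\
L_{\rm train}(t)&=-\frac1t\,E\sum_{x\in D_t}\log Q_{\rm MAP}(x\mid D_t).
\end{aligned}
$$

*Let $L^*$ be the least expected log loss of any parameterized network in $\mathcal L_k^\pi$. The loss of the model average over a window is*

$$
\bar L_{\rm MA}(n,T)=\frac1T\sum_{t=n}^{n+T-1}L_{\rm MA}(t).
$$

Each of these quantities is a sum of one contribution per node. We call $L_{\rm test}-L_{\rm train}$ the *over-fitting gap*, and a loss minus $L^*$ an *excess loss*.

### 2.3 Reduction to Finitely Many Tables

For sample sizes up to $m$, define

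$$
b=\log(m+R),\qquad c=\Lambda+R^{k+1}b. \tag{3}
$$

Both exceed $1$. Fix a node and drop its index. Let $\mathcal G$ consist of all permitted parent sets, each paired with every table whose rows are standard parameters for counts totalling at most $m$. Then $\log|\mathcal G|\le c$, and all log probabilities in these tables lie in $[-b,0]$.

Given $D_t$, let $\ell_A$ be the maximum conditional log likelihood of the node with parent set $A$, and let $\ell^*=\max_A\ell_A$.

**Lemma 1** *For $t\le m$ and every permitted $A$,*

$$
\ell_A-c\le\log\big(p(A)M_A\big)\le\ell_A.
$$

*Moreover, the following all lie in $[\ell^*-2c,\ell^*]$: the value $\log Z(D_t)$, the log likelihood of the MAP table, and the largest log likelihood in $\mathcal G$.*

**Proof:** A marginal likelihood is at most the maximum likelihood. In (1), the binomial coefficient is at most $(a+1)^{r-1}$, and the reciprocal of the multinomial coefficient is at least $\prod_j(a_j/a)^{a_j}$. There are at most $R^k$ rows, which gives the displayed inequalities and $\ell^*-c\le\log Z\le\ell^*$.

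The MAP parent set therefore has $\ell_A\ge\ell^*-c$. Replacing maximum likelihood parameters by standard parameters loses at most $a\log(1+r/a)\le r$ in each nonempty row, and so at most $c$ in total. Finally, the MAP table belongs to $\mathcal G$. □

We use two maximal inequalities (Boucheron et al., 2013, Chapter 2). Consider $M$ sums, each of $t$ independent centered terms. If each term ranges over an interval of length $b$, the expected maximum of the sums is at most $b\sqrt{t\log M/2}$. If the terms are bounded by $1$ in absolute value and each sum has variance at most $v$, it is at most $\sqrt{2v\log M}+(\log M)/3$.

For $t\le m$ it follows that

$$
L_{\rm test}(t)\ge L^*,\qquad
L_{\rm train}(t)\le L^*+\frac{2Nc}{t},\qquad
L_{\rm test}(t)-L_{\rm train}(t)\le Nb\sqrt{\frac{c}{2t}}. \tag{4}
$$

The first inequality holds by the definition of $L^*$. The second follows from Lemma 1, because $\ell^*$ is at least the log likelihood of an optimal fixed table. The third is the first maximal inequality applied to $\mathcal G$ at each node.

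## 3. The Midpoint Law

In this section we bound the loss of the model average from both sides by the losses of the MAP network.

**Theorem 1** *Suppose Assumptions 1–3 hold. Let $1\le T\le n$, $m=n+T$ and $0<\varepsilon\le1/2$, and define $b,c$ by (3). Then*

$$
\bar L_{\rm MA}(n,T)\le
(\tfrac12+\varepsilon)L_{\rm test}(n)+(\tfrac12-\varepsilon)L_{\rm train}(m)+\frac{5Nbc}{\varepsilon T}, \tag{5}
$$

$$
\bar L_{\rm MA}(n,T)\ge
(\tfrac12-\varepsilon)L_{\rm test}(m)+(\tfrac12+\varepsilon)L_{\rm train}(n)-\frac{5Nbc}{\varepsilon T}. \tag{6}
$$

Bayesian log losses telescope to a difference of log marginal likelihoods (Dawid, 1984). By Lemma 1, we therefore need to know how an expected maximum log likelihood changes when $T$ records are added. We will compare adding these records with adding about $T/2$ copies of their mean.

### 3.1 An Interpolation Inequality

We smooth the maximum and interpolate, as is done for Gaussian comparison inequalities (Chatterjee, 2005). The control of a third derivative by a second is the self-concordance device of Bach (2010).

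For $x\in\mathbb R^{\mathcal G}$, write $\max x$ for its largest coordinate and $\operatorname{osc}x=\max x-\min x$. For $\beta>0$, let

$$
F(x)=\frac1\beta\log\sum_{g\in\mathcal G}e^{\beta x_g}.
$$

The gradient $\nabla F(x)$ is a probability vector, and $F(x)-\nabla F(x)\cdot x$ is its entropy divided by $\beta$. Hence, when $\log|\mathcal G|\le c$,

$$
F(x)-c/\beta\le\nabla F(x)\cdot x\le\max x\le F(x). \tag{7}
$$

**Lemma 2** *Let $\beta=2\varepsilon/b$ and $\operatorname{osc}v\le2b$. For $\kappa=1/2+\varepsilon$,*

$$
F(x+v)-F(x)\ge\kappa\,\nabla F(x)\cdot v+(1-\kappa)\,\nabla F(x+v)\cdot v.
$$

*For $\kappa=1/2-\varepsilon$, the reverse inequality holds.*

**Proof:** The claim is immediate for a constant vector $v$. Otherwise put $f(s)=F(x+sv)$. Under the probability vector $\nabla F(x+sv)$, the variance of $v$ is $f''(s)/\beta$ and its third central moment is $f'''(s)/\beta^2$. Thus $f''>0$ and $|f'''|\le2\beta bf''$.

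Any two values of $f''$ on $[0,1]$ therefore have ratio at most $e^{2\beta b}$, so

$$
|f''(s)-f''(1-s)|\le\tanh(\beta b)\,\big(f''(s)+f''(1-s)\big).
$$

Let $\sigma=\int_0^1sf''(s)\,ds\big/\int_0^1f''(s)\,ds$. Pairing $s$ with $1-s$ gives $|\sigma-1/2|\le\beta b/2=\varepsilon$. Integration by parts gives

$$
f(1)-f(0)=\sigma f'(0)+(1-\sigma)f'(1).
$$

Both claims follow because $f'(0)\le f'(1)$. □

**Lemma 3** *Let $\mathcal G$ be any finite set with $\log|\mathcal G|\le c$, where $c\ge1$. Let $V_1,V_2,\dots$ be bounded, independent, identically distributed vectors in $\mathbb R^{\mathcal G}$ with $\operatorname{osc}V_1\le b$. Suppose their mean $\mu$ satisfies $\max\mu=0$. Put $H_t=V_1+\dots+V_t$ and $\Phi(t)=E\max H_t$. For $n,T\ge1$, $m=n+T$ and $0<\varepsilon\le1/2$,*

$$
E\max\big(H_n+(\tfrac12+\varepsilon)T\mu\big)
\le\Phi(m)-(\tfrac12-\varepsilon)T\,\frac{\Phi(m)}m+\frac{bc}\varepsilon, \tag{8}
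$$

$$
E\max\big(H_m-(\tfrac12-\varepsilon)T\mu\big)
\le\Phi(n)+(\tfrac12+\varepsilon)T\,\frac{\Phi(n)}n+\frac{bc}\varepsilon. \tag{9}
$$

**Proof:** Convexity of the maximum gives $\Phi(t)\ge0$. It also shows that $\Phi(t)/t$ is nonincreasing, since $H_{t+1}/(t+1)$ is the average of its leave-one-out means.

Take $\beta=2\varepsilon/b$, so that $b/4+c/\beta\le bc/\varepsilon$. Let $\kappa=1/2\pm\varepsilon$ and $\alpha=1-\kappa$. For a fixed $t_0$, define

$$
x_t=H_t+\kappa(t_0-t)\mu,\qquad w_t=\nabla F(x_t),\qquad u_t=E[w_t\cdot\mu]\in[-b,0].
$$

The increment $x_t-x_{t-1}=V_t-\kappa\mu$ has oscillation at most $2b$. The vector $w_{t-1}$ is independent of $V_t$, while $w_t$ is a symmetric function of $V_1,\dots,V_t$. Therefore

$$
E[w_{t-1}\cdot(V_t-\kappa\mu)]=\alpha u_{t-1},\qquad
E[w_t\cdot(V_t-\kappa\mu)]=\frac{E[w_t\cdot H_t]}t-\kappa u_t.
$$

Define $\Psi_t=EF(x_t)+\kappa\alpha u_t-c/\beta$. For $\kappa=1/2+\varepsilon$, Lemma 2 yields

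$$
\Psi_t-\Psi_{t-1}\ge\frac\alpha t\,E[w_t\cdot H_t]. \tag{10}
$$

For $\kappa=1/2-\varepsilon$ it yields the reverse inequality.

To prove (8), take $\kappa=1/2+\varepsilon$ and $t_0=m$. Since $\mu\le0$, we have $H_t\ge x_t$ coordinatewise for $t\le m$. By (7), $E[w_t\cdot H_t]\ge\Psi_t$, and so (10) gives

$$
\Psi_{t-1}\le(1-\alpha/t)\Psi_t.
$$

Put $\gamma_t=1-\alpha(m-t)/m$. Because $\gamma_t\ge t/m$, we have $(1-\alpha/t)\gamma_t\le\gamma_{t-1}$. Starting from $\Psi_m\le\Phi(m)$ and using $\Phi(m)\ge0$, downward induction gives $\Psi_n\le\gamma_n\Phi(m)$. Since $E\max x_n\le\Psi_n+b/4+c/\beta$, inequality (8) follows.

To prove (9), take $\kappa=1/2-\varepsilon$ and $t_0=n$. For $t\ge n$,

$$
E[w_t\cdot H_t]/t\le\Phi(t)/t\le\Phi(n)/n.
$$

Summing the reverse of (10) gives $\Psi_m\le\Psi_n+\alpha T\Phi(n)/n$. Now use $\Psi_n\le\Phi(n)$ and $E\max x_m\le\Psi_m+b/4+c/\beta$. □

### 3.2 Application to Networks

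**Proof of Theorem 1:** Fix a node and take $\mathcal G$ from Section 2.3. Let $\mu^*$ be the largest expected conditional log probability among the tables in $\mathcal G$. Let coordinate $g$ of $V_l$ be the conditional log probability that $g$ assigns to record $l$, minus $\mu^*$. Lemma 3 applies to these vectors.

Write $e_{\rm MA}$, $e_{\rm test}$ and $e_{\rm train}$ for this node's contributions to the three losses, each increased by $\mu^*$. Let $\hat g_t$ be the MAP table at sample size $t$. By Lemma 1,

$$
e_{\rm test}(t)=-E\mu_{\hat g_t},\qquad
\Phi(t)-2c\le E(H_t)_{\hat g_t}=-t\,e_{\rm train}(t)\le\Phi(t).
$$

By (2), the sum of the $e_{\rm MA}(t)$ telescopes. Lemma 1 then gives

$$
\Big|\sum_{t=n}^{m-1}e_{\rm MA}(t)-\big(\Phi(n)-\Phi(m)\big)\Big|\le4c. \tag{11}
$$

Bound the maximum in (8) from below by its coordinate $\hat g_n$. This gives

$$
\Phi(n)-\Phi(m)\le(\tfrac12+\varepsilon)Te_{\rm test}(n)+(\tfrac12-\varepsilon)Te_{\rm train}(m)+2c+\frac{bc}\varepsilon.
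$$

Likewise, using coordinate $\hat g_m$ in (9), together with $T\le n$, gives

$$
\Phi(n)-\Phi(m)\ge(\tfrac12-\varepsilon)Te_{\rm test}(m)+(\tfrac12+\varepsilon)Te_{\rm train}(n)-4c-\frac{bc}\varepsilon.
$$

Combine these with (11) and note that $8c+bc/\varepsilon\le5bc/\varepsilon$. The terms $\mu^*$ cancel because the weights sum to one. Dividing by $T$ and summing over nodes proves the theorem. □

The second inequality in (4), inserted into (5), gives a comparison of excess losses.

**Corollary 1** *Under the conditions of Theorem 1,*

$$
\bar L_{\rm MA}(n,T)-L^*\le(\tfrac12+\varepsilon)\big(L_{\rm test}(n)-L^*\big)+\frac{6Nbc}{\varepsilon T}.
$$

In this comparison the model average sees up to $T$ more records than the MAP network. The next result compares them at identical sample sizes.

**Corollary 2** *Suppose Assumptions 1–3 hold, and define $b,c$ by (3) with $m=3n$. For every integer $W$ with $\sqrt{cn}\le W\le n$,*

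$$
\left|\frac1W\sum_{t=n}^{n+W-1}\left(L_{\rm MA}(t)-\frac{L_{\rm train}(t)+L_{\rm test}(t)}2\right)\right|
\le60Nb\left(\frac{c^2}{nW}\right)^{1/3}.
$$

**Proof:** Put $\rho=(\sqrt{cn}/W)^{1/3}\le1$, $\varepsilon=\rho/2$ and $T=\lceil\rho W\rceil\le\min(W,2\rho W)$. Also put $K=3Nb\sqrt{c/n}$ and $B=5Nbc/\varepsilon$.

Since $c\le n$, (4) shows that $L_{\rm train}$ and $L_{\rm test}$ are within $K$ of $L^*$ on $[n,3n]$. By Theorem 1, a sum of $L_{\rm MA}-L^*$ over at most $T$ consecutive sizes, starting in $[n,2n]$, has absolute value at most $TK+B$.

Consequently, shifting the window of length $W$ forward by at most $T$ changes the mean of $L_{\rm MA}$ by at most $2(TK+B)/W$. It changes the other two means by at most $2TK/W$.

Apply Theorem 1 at each starting size $n,\dots,n+W-1$, average the inequalities, and undo the shifts. Replacing the weights by $1/2$ costs at most $2\varepsilon K$. The total error is at most

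$$
2\varepsilon K+\frac{4TK}W+\frac{3B}T\le57Nb\,\rho\sqrt{c/n}=57Nb\left(\frac{c^2}{nW}\right)^{1/3}.\qquad\square
$$

Take $k$ and $R$ fixed, a uniform structure prior, and $N$ polynomial in $n$. Then any window of length $n^{1/2+a}$, with fixed $0<a\le1/2$, makes this error $o(N/\sqrt n)$.

## 4. Extremal Examples

In this section we show that the factor in Corollary 1 cannot be reduced and that the midpoint law needs a window.

### 4.1 The Other Half Remains

The construction uses many candidates that are slightly worse than the best one, as in the lower bounds for selection cited in Section 1. Here the candidates become available only when the in-degree bound reaches $k$.

**Theorem 2** *Fix $k\ge1$ and $0<\zeta\le1/4$, and use the K2 prior and the uniform structure prior. Let $N,n\to\infty$ with $(\log N)(\log n)^2=o(n)$, and put $T=\lfloor\zeta n\rfloor$. There are distributions on $N$ binary variables, two-level orderings $\pi$, and numbers $\Delta$ such that eventually*

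$$
\Delta\ge\frac N3\sqrt{\frac{k\log N}n}
$$

*and the following hold.*

1. *For $\mathcal L_k^\pi$, we have $L_{\rm test}(t)-L^*=(1+o(1))\Delta$ uniformly for $n\le t\le n+T$.*
2. *For $\mathcal L_k^\pi$, we have $\bar L_{\rm MA}(n,T)-L^*\ge(1/2-\zeta)\Delta$.*
3. *For $1\le k'<k$, the class $\mathcal L_{k'}^\pi$ has the same optimal loss $L^*$, and its model average satisfies $\bar L_{\rm MA}(n,T)-L^*\le o(\Delta)$.*

**Proof:** Constants in this proof may depend on $k$ and $\zeta$. Put

$$
J=\Big\lfloor\frac N{4k}\Big\rfloor,\qquad
q=\sqrt{\tfrac38k\log J},\qquad
\delta=(1-\zeta)\frac q{\sqrt n}.
$$

*The distribution.* Draw the following independently: uniform signs $S_1,\dots,S_k$; an index $G$ uniform on $\{1,\dots,k\}$; signs $\xi_1,\dots,\xi_J$, each negative with probability $1/4$; and a sign $\xi_0$, negative with probability $1/4-\delta$. Set

$$
Y=\prod_{g=1}^kS_g,\qquad U_0=Y\xi_0,\qquad
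U_{gj}=\begin{cases}S_g\xi_j&\text{if }g=G,\\ S_g&\text{otherwise.}\end{cases}
$$

The top level consists of $U_0$ and the $k$ groups $(U_{gj})_{j\le J}$. The bottom level has $N'=N-1-kJ$ variables, drawn independently from the conditional law of $Y$ given the top level. When computing the contribution of one bottom node, we may identify it with $Y$.

Let $h$ be the binary entropy function. The permitted parent sets of $Y$ are of three types.

- A *transversal* contains one variable from each group. Its values are uniform and independent of $(G,\xi_1,\dots,\xi_J)$. Given these values, $Y$ equals their product with probability $3/4$. The conditional entropy is $h(1/4)$.
- A set containing $U_0$ misses some group, so its other members are independent of $(Y,U_0)$. The conditional entropy is $h(1/4-\delta)$.
- Every other set misses both $U_0$ and some group. It is independent of $Y$, and the conditional entropy is $\log2$.

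Thus $\{U_0\}$ is optimal. Put

$$
d=h(1/4)-h(1/4-\delta)=(1+o(1))\,\delta\log3,\qquad\Delta=N'd.
$$

The stated bound on $\Delta$ follows from $N'\ge3N/4-1$, $\log J\sim\log N$, and $(3/4)^2\sqrt{3/8}\,\log3>1/3$. With $m=n+T$, we have $b=O(\log n)$ and $c=O(\log N+\log n)$. The growth condition therefore gives $bc/n=o(d)$.

*Estimated parameters.* Let $\ell_A^0$ be the log likelihood of the true conditional table for $A$, and define

$$
\Xi=\sum_Ap(A)M_Ae^{-\ell_A^0}.
$$

Given the data columns of $A$, both $M_A$ and $e^{\ell_A^0}$ are positive probability distributions for the column of $Y$, and the latter is the true one. Hence $E\,\Xi=1$. Lemma 1 and Jensen's inequality give

$$
E\ell^*\le E\max_A\ell_A^0+c. \tag{12}
$$

By Markov's inequality, $\Xi\le e^c$ with probability at least $1-e^{-c}$. On that event, Lemma 1 shows that the MAP parent set $\hat A$ satisfies

$$
\ell_{\hat A}^0\ge\max_A\ell_A^0-2c. \tag{13}
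$$

Every cell of the joint table of $(A,Y)$ has probability zero or at least a positive constant. The true conditional probabilities eventually lie in $[1/8,7/8]$. By Hoeffding's inequality and a union bound, all cell frequencies, for all $A$, are within $\sqrt{c/n}$ of their probabilities, except with probability $O(e^{-c})$.

On this event the standard parameters are within $O(\sqrt{c/n})$ of the true ones in every row of positive probability. Their expected log loss therefore exceeds the conditional entropy by $O(c/n)$. The exceptional events contribute $O(be^{-c})=O(c/n)$.

The same reasoning applies to a top node, whose only parent set is empty. Together with (12) and Lemma 1, it shows that such a node contributes $O(c/n)$ in absolute value to both $L_{\rm test}-L^*$ and $L_{\rm train}-L^*$.

*The selected parent set.* For a transversal $A$, let $C_A$ count the records in which its product differs from $Y$. Then

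$$
\ell_A^0=-t\,h(1/4)+(t/4-C_A)\log3.
$$

Let $t_g$ count the records with $G=g$, and let $C_{gj}$ count those that also have $\xi_j=-1$. The maximum over transversals separates:

$$
\Gamma_t:=\max_A(t/4-C_A)=\sum_{g=1}^k\max_{j\le J}(t_g/4-C_{gj}).
$$

Given the $t_g$, the $C_{gj}$ are independent binomial variables. Also $t_g/(t/k)\to1$ in probability.

We use the following moderate deviation estimate (Dembo and Zeitouni, 1998, Theorem 3.7.1). If $C\sim{\rm Bin}(s,1/4)$, $x\to\infty$ and $x=o(\sqrt s)$, then

$$
\log\Pr\big(s/4-C\ge x\sqrt{3s/16}\big)=-(1+o(1))x^2/2.
$$

For fixed $0<a<1$, take $x=(1-a)\sqrt{2\log J}$. Each of the $J$ trials in a group succeeds with probability $J^{-(1-a)^2+o(1)}$, so every group has a success with probability tending to one. Since $a$ is arbitrary,

$$
\Gamma_t\ge(1-o(1))\,q\sqrt t\quad\text{with probability }1-o(1), \tag{14}
$$

uniformly for $n\le t\le m$. In this range, $t\delta\le(1-\zeta/2)q\sqrt t$.

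All sets containing $U_0$ share one value of $\ell^0$, with mean $-t\,h(1/4-\delta)$ and standard deviation $O(\sqrt n)$. By (14), with probability $1-o(1)$ the best transversal exceeds this value by $\Omega(q\sqrt n)$, which is eventually larger than $2c$. By (13), a transversal is selected with probability $1-o(1)$.

Sets of the third type have $\ell^0=-t\log2$. By (13) and Hoeffding's inequality, they are selected with probability at most $e^{-c}+e^{-\Omega(n)}$. Each bottom node therefore has excess test loss $(1+o(1))d$, which proves part 1.

*The training loss.* Apply the second maximal inequality of Section 2.3 to the $J^k$ transversals and the zero sum. It gives $E\Gamma_n^+\le(1+o(1))q\sqrt n$, where $x^+=\max(x,0)$. Put $z=nd/\log3=(1-\zeta+o(1))q\sqrt n$. By (14),

$$
E(\Gamma_n-z)^+=E\Gamma_n^+-E\min(\Gamma_n^+,z)\le(\zeta+o(1))\,q\sqrt n.
$$

At sample size $n$, the three types of parent set give

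$$
E\max_A\ell_A^0+n\,h(1/4-\delta)\le(\log3)\,E(\Gamma_n-z)^++O(\sqrt n).
$$

Using (12) and summing over nodes, we obtain

$$
L_{\rm train}(n)-L^*\ge-\Big(\frac\zeta{1-\zeta}+o(1)\Big)\Delta.
$$

Insert this and part 1 into (6), letting $\varepsilon\to0$ slowly enough that the remainder is $o(\Delta)$. Then

$$
\bar L_{\rm MA}(n,T)-L^*\ge\Big(\frac12-\frac\zeta{2(1-\zeta)}-o(1)\Big)\Delta.
$$

Since $\zeta/(2(1-\zeta))\le2\zeta/3$, part 2 follows.

*Smaller classes.* For $1\le k'<k$, the set $\{U_0\}$ is still permitted, but no transversal is. The optimal loss is unchanged, and the argument for part 1 gives $L_{\rm test}(n)-L^*=O(Nc/n)$. Corollary 1 now proves part 3. □

For these windows, (4) and Corollary 1 bound the excess loss of averaging by $O(Nb\sqrt{c/n})$ on every distribution. For fixed $k$, the order attained in Theorem 2 is therefore the worst possible, up to powers of $\log n$.

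### 4.2 The Window Is Necessary

The next example shows that the fraction of the gap closed by averaging can depend on the parity of the sample size.

**Theorem 3** *There is a fixed distribution on three variables, with a two-level ordering, $k=1$, the K2 prior and the uniform structure prior, for which the over-fitting gap is $\Theta(t^{-1/2})$ and the ratio*

$$
\phi_t=\frac{L_{\rm test}(t)-L_{\rm MA}(t)}{L_{\rm test}(t)-L_{\rm train}(t)}
$$

*satisfies $\liminf_{t\ \rm even}\phi_t>1/2$ and $\liminf_{t\ \rm odd}\phi_t<1/2$.*

**Proof:** In this proof $\pi$ is the usual constant and $\lambda=\log2$. The bottom variable $Y$ is a fair bit. An independent fair coin chooses one of the top variables $U_1,U_2$ to equal $Y$, and the other takes a third value $*$. The top nodes contribute zero to the numerator of $\phi_t$. As in Theorem 2, they contribute $O(\log t/t)$ to its denominator.

Let $a_y$ count the records with $U_1=Y=y$, and let $a'_y$ count those with $U_2=Y=y$. Put $a=a_0+a_1$ and $a'=a'_0+a'_1$. All four counts are within $\sqrt{t\log t}$ of $t/4$, except with probability $O(t^{-2})$. Losses are $O(\log t)$, so this exception is negligible.

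The maximum log likelihoods of $\{U_1\}$, $\{U_2\}$ and $\emptyset$ are then $-\lambda a'$, $-\lambda a$ and $-\lambda t$, each up to $O(\log t)$. By Lemma 1, the empty set has exponentially small posterior weight, and the training loss at $Y$ is $\lambda E\min(a,a')/t+O(\log t/t)$.

In either nonempty model, a revealed value of $Y$ receives probability $1-O(1/t)$. The row for $*$ has entries $1/2\pm O(\sqrt{\log t/t})$. The first-order effect of the latter error cancels on averaging over the fair bit $Y$, both for a single model and for a mixture. Hence the test loss of the MAP table is $\lambda/2+O(\log t/t)$, and

$$
L_{\rm test}(t)-L_{\rm train}(t)
=\frac{\lambda E|a-a'|}{2t}+O\Big(\frac{\log t}t\Big)
\sim\frac\lambda2\sqrt{\frac2{\pi t}}. \tag{15}
$$

Let $u$ be the posterior log odds of $\{U_1\}$ against $\{U_2\}$, and let $w=e^u/(1+e^u)$. Up to the errors just described, the mixture gives the observed $Y$ probability $(1+w)/2$ or $(2-w)/2$, according to the coin. Thus

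$$
L_{\rm test}(t)-L_{\rm MA}(t)=Ef(u)+O(\log t/t),
$$

where

$$
f(u)=\frac{s(u+\lambda)+s(u-\lambda)}2-s(u),\qquad s(u)=\log(1+e^u).
$$

The function $f$ is bounded, continuous and nonnegative. By (1),

$$
e^u=\frac{(a'_0+1)(a'_1+1)(a+1)}{(a_0+1)(a_1+1)(a'+1)}\cdot\binom a{a_0}\Big/\binom{a'}{a'_0}.
$$

Let $t\to\infty$ through even values and fix an integer $j$. The event $a-a'=2j$ has probability asymptotic to $\sqrt{2/(\pi t)}$. Conditionally on this event, the de Moivre–Laplace theorem shows that $u$ converges in law to $2j\lambda+\eta$, where $\eta$ is half the difference of two independent $\chi_1^2$ variables. With $\psi(x)=Ef(x+\eta)$, Fatou's lemma and (15) give

$$
\liminf_{t\ \rm even}\phi_t\ge\frac2\lambda\sum_{j\in\mathbb Z}\psi(2j\lambda).
$$

Now $f$ is the convolution of the logistic density $s''$ with $\frac12(\lambda-|x|)^+$. The Fourier transform of $\psi$ is therefore

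$$
\hat\psi(\omega)=\frac{1-\cos\lambda\omega}{\omega^2}\cdot\frac{\pi\omega}{\sinh\pi\omega}\cdot\frac1{\sqrt{1+\omega^2}}\ge0.
$$

We have $\hat\psi(0)=\lambda^2/2$ and $\hat\psi(\pi/\lambda)>0$. Both $\psi$ and $\hat\psi$ are continuous and decay exponentially, so Poisson summation gives

$$
\sum_j\psi(2j\lambda)=\frac1{2\lambda}\sum_j\hat\psi(\pi j/\lambda)>\frac\lambda4.
$$

This proves the claim for even $t$.

By Corollary 2 with $W=n$, the mean of $(\phi_t-1/2)(L_{\rm test}(t)-L_{\rm train}(t))$ over $n\le t<2n$ is $o(n^{-1/2})$. The even terms contribute at least a positive multiple of $n^{-1/2}$. In view of (15), this rules out $\liminf_{t\ \rm odd}\phi_t\ge1/2$. □

The departure from $1/2$ established here is only about $10^{-6}$. It nevertheless shows that $\sqrt t\,(L_{\rm MA}(t)-L^*)$ need not converge.

## 5. Discussion

For log loss over a window of sample sizes, exact averaging over $\mathcal L_k^\pi$ closes half of the over-fitting gap of the MAP network, up to the stated remainders. This supports part of each position described in Section 1. Corollary 1 gives a guarantee for every distribution in the direction of the advantage that Dash and Cooper observed. Theorem 2 shows that their observed improvement with $k$ does not hold in general: adding models can raise the loss of the average by order $N\sqrt{k\log N/n}$ while leaving the best attainable loss unchanged.

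The law is informative when the gap is large compared with $Nbc/T$, as happens when substantially different networks fit almost equally well. It does not determine constants when the gap is already of order $N/n$. The proof works node by node, so it also covers conditional log loss, without the factor $N$, for a class variable in the bottom level. We make no claim about ROC area, class variables with children, or the truncated approximation that Dash and Cooper used in many of their experiments.

Two questions remain open. One is the best factor that can replace $1/2$ in Corollary 1 at a single sample size. The other is whether a remainder nearly linear in $N$ is possible when averaging over all orderings, where the factorization (2) is unavailable.
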